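# On the cost of combining search directions for convex constrained monotone nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Double direction methods rest on the hope that one direction will make up for the failure of another. We ask how many evaluations of the mapping are needed to do as well as the best linear combination of $p$ arbitrary directions. Let the mapping be Lipschitz continuous and strongly monotone on $\mathbb R^n$, with known constants of ratio $\kappa$, and let the solution lie within a known distance $R$ of the current point. We show that
$$O\big(\kappa\ln(1+\theta^{-2})+p\ln(2+\kappa R/\varepsilon)\big)$$
evaluations give a point whose error is at most the larger of $\varepsilon$ and $\theta$ times the error of the best combination. Among dimension-free bounds for deterministic methods, this is optimal up to an absolute constant when $2\le p\le\min\{\kappa^{0.99},\kappa/1024\}$ and $\varepsilon\le R\min\{1,\theta\}/3$. The upper bound extends to any compact convex set of corrections containing zero, with the cost of the set measured by its Wills functional. As an application, ill-conditioning confined to a known subspace is removed at a cost that is additive in its dimension, up to logarithms. Only evaluations are counted: the method uses exact centroids of log-concave densities.

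**Keywords** Double direction method · Derivative-free method · Evaluation complexity · Wills functional · Nonlinear monotone equations

**Mathematics Subject Classification** Primary 65K05; Secondary 65H10 · 90C60

## 1 Introduction

Many equilibrium models and discretized differential equations lead to a system
$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ and $\Omega\subseteq\mathbb R^n$ is closed and convex. Throughout, $\|\cdot\|$ is the Euclidean norm, $B(y,\rho)$ is a closed ball, $a_+=\max\{a,0\}$, and $x^*$ denotes a solution. All constants hidden in $O(\cdot)$ are absolute.

**Definition 1.1** The mapping $F$ is $c$-strongly monotone, with $c>0$, if
$$\langle F(x)-F(y),x-y\rangle\ge c\|x-y\|^2\qquad\forall x,y\in\mathbb R^n. \tag{1.2}$$
It is monotone if (1.2) holds with $c=0$. For a $c$-strongly monotone and $L$-Lipschitz mapping we write $\kappa=L/c$.

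Large monotone systems are often solved by the hyperplane projection technique of Solodov and Svaiter (1999), a relative of the extragradient method of Korpelevich (1976). Halilu et al. (2021) combined this technique with the double direction scheme of Duranovic-Milicic (2008) and Petrović and Stanimirović (2014). From a current point $\bar x$, that scheme tries the points
$$\bar x+\alpha d^{i}+\alpha^2d^{ii}. \tag{1.3}$$
Halilu et al. motivate the second direction as a safeguard against failure of the first. In their algorithms both directions are multiples of $F(\bar x)$, and the analysis concerns global convergence. It is natural to ask what such a safeguard costs when the directions are unrelated and any of them may be wrong.

Let $V$ be the span of $p$ given directions. The best combination of these directions has the unknown error
$$r=\operatorname{dist}(x^*,\bar x+V).$$
For the two directions in (1.3), no choice of step length, acceleration parameter or correction parameter gives a trial point with smaller error. Given $\theta>0$ and $\varepsilon>0$, we seek $\hat x$ such that
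$$\|\hat x-x^*\|\le\max\{\theta r,\varepsilon\}. \tag{1.4}$$

**Definition 1.2** The complexity $Q=Q(p,\kappa,\theta,R/\varepsilon)$ is the least integer $N$ with the following property. For every $n$, $\bar x$ and $p$-dimensional subspace $V$, some deterministic method achieves (1.4) with at most $N$ evaluations, for every $c$-strongly monotone, $L$-Lipschitz $F$ whose zero lies in $B(\bar x,R)$. The method knows $c$, $L$ and $R$, but not $r$.

The classical approach first solves the Galerkin equation on $\bar x+V$. The center of gravity method (Levin 1965; Newman 1965) does this with $O(p\ln(2+\kappa R/\varepsilon))$ evaluations. However, the lemma of Céa (1964) bounds the Galerkin error only by $\kappa r$. Reducing that bound to $\theta r$ by projection steps costs a further $O(\kappa\ln(\kappa/\theta))$ evaluations.

Several later works use related information. Kimiaei et al. (2026) developed subspace versions of the projection method. Srinivas and Blum (2024) competed with finitely many warm starts by running them in parallel, which multiplies the cost by their number. For minimization with one low-dimensional block of variables, Gladin et al. (2021) nested a gradient method inside a cutting-plane method, so that the two costs multiply. Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026) obtained faster rates over sets of small Gaussian width by following Steiner points. The latter paper includes monotone operators, for which it uses deep extragradient cuts. In those two works the solution belongs to the given set. Here it lies at an unknown distance from the set.

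The contributions of this paper are as follows.

- We prove the bound in the third row of Table 1, in which the two costs add (Theorem 3.6). For $\theta=1$, the classical term $\kappa\ln\kappa$ becomes $\kappa$. For $\theta=\sqrt\kappa$, it becomes $O(1)$.
- The same method handles any compact convex set of corrections containing zero.
- We prove the lower bound in the last row (Corollary 4.5). It matches the upper bound when, in addition, $p\le\kappa^{0.99}$.
- We derive a nonlinear form of deflation (Theorem 4.6).

**Table 1** Order of the number of evaluations for (1.4), when $2\le p\le\kappa/1024$ and $\varepsilon\le R\min\{1,\theta\}/3$

| Approach | Evaluations |
|---|---|
| Projection method, ignoring the directions | $\kappa\ln(R/\varepsilon)$ |
| Galerkin solution, then projection method ($\theta\le\kappa/2$) | $\kappa\ln(\kappa/\theta)+p\ln(\kappa R/\varepsilon)$ |
| This article, upper bound | $\kappa\ln(1+\theta^{-2})+p\ln(\kappa R/\varepsilon)$ |
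| This article, deterministic lower bound | $\kappa\ln(1+\theta^{-2})+\frac{\ln(\kappa/p)}{\ln\kappa}\,p\ln(\kappa R/\varepsilon)$ |

Section 2 describes the algorithms, and Sect. 3 analyzes them. Section 4 constructs worst-case problems and gives the application to deflation. Section 5 concludes.

## 2 Preliminaries and algorithms

We translate the origin so that $\bar x=0$. The projection $P_\Omega$ onto $\Omega$ is nonexpansive, so it never increases the distance to $x^*\in\Omega$. We use three published facts.

- **(P1)** Marginals of integrable log-concave functions are log-concave (Prékopa 1973). In particular, a nonzero linear functional of a random vector with log-concave density has a log-concave density and a log-concave distribution function.
- **(P2)** If a real random variable $X$ has a log-concave density, then $\mathbb P(X\le\mathbb EX)\ge1/e$. This is Grünbaum's inequality; see Lovász and Vempala (2007).
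- **(P3)** A $q$-Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a $q$-Lipschitz extension to $\mathbb R^n$ (Kirszbraun 1934).

Let $K\ni0$ be a compact convex set of admissible corrections. Its Wills functional, in Gaussian normalization, is
$$W(K)=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(w,K)^2/2}\,dw\ \ge1 .$$
It increases with $K$. For a $p$-dimensional cube of side $2\rho$, the integral factorizes and equals $(1+2\rho/\sqrt{2\pi})^p$. Hence
$$W(V\cap B(0,\rho))\le(1+\rho)^p. \tag{2.1}$$
For general $K$ and a standard Gaussian vector $\zeta$, McMullen's inequality (McMullen 1991; Vitale 1996) states that
$$\ln W(K)\le\mathbb E\max_{y\in K}\langle\zeta,y\rangle. \tag{2.2}$$

Our method applies soft cuts to a density that is flat on $K$ and has Gaussian tails. The right width of the tails depends on the unknown distance from $x^*$ to $K$. We therefore treat the reciprocal width $t$ as an extra variable, and represent a point $x$ by pairs $(w,t)$ with $w=tx$. For $\tau>0$, define
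$$f_0(w,t)=(2\pi)^{-n/2}e^{-\operatorname{dist}(w,tK)^2/2},\qquad (w,t)\in\mathbb R^n\times[0,\tau]. \tag{2.3}$$
The set $\{(y,t):t\ge0,\ y\in tK\}$ is convex. Thus $\operatorname{dist}(w,tK)$ is jointly convex in $(w,t)$, and $f_0$ is log-concave.

Some ingredients come from learning theory. Gilad-Bachrach et al. (2004) used centroids of log-concave densities for linear classification. Comparison with a shifted Gaussian, as in Lemma 3.4, appears in Kakade and Ng (2005). Mourtada (2023) studied $\ln W$ as a measure of complexity in sequential prediction.

**Algorithm 1: Multi-direction centroid method (MDCM)**

**Input:** $K$, $L$, $\tau>0$ and an integer $N\ge1$. Set $k=0$ and define $f_0$ by (2.3).

**Step 1:** Compute the centroid $(w_k,t_k)$ of $f_k$ and set $x_k=w_k/t_k$. If $F(x_k)=0$, return $x_k$.

**Step 2:** Set $z_k=x_k-F(x_k)/(2L)$ and $u_k=F(z_k)/\|F(z_k)\|$.

**Step 3:** Set
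$$f_{k+1}(w,t)=f_k(w,t)\exp\Big(-\tfrac1{80}\big(4-\langle u_k,tx_k-w\rangle\big)_+\Big). \tag{2.4}$$

**Step 4:** Increase $k$ by one. If $k<N$, go to Step 1.

**Step 5:** For each $j<N$, let $\rho_j$ be the least number such that $\|z_k-z_j\|\le\rho_j$ for more than $N/2$ indices $k$. Return a point $z_j$ with the smallest $\rho_j$.

Every $f_k$ is positive and log-concave on $\mathbb R^n\times[0,\tau]$ and has finite moments. Hence its centroid exists and $t_k>0$. To reach ratios $\theta<1$, we finish with ordinary projection steps.

**Algorithm 2: Hybrid multi-direction centroid method (HMDCM)**

**Input:** $K$, $c$, $L$, $R$, $\theta>0$ and $\varepsilon>0$.

**Step 1:** Set $\tau=24\sqrt\kappa/\varepsilon$ and
$$N=\left\lceil\frac{240^2\kappa}{\max\{1,\theta\}^2}+125\ln\big(3(1+\tau R)W(\tau K)\big)\right\rceil .$$

**Step 2:** Let $x$ be the output of MDCM.

**Step 3:** If $\theta<1$, repeat the following update $\lceil12\kappa\ln(1/\theta)\rceil$ times, or until $F(x)=0$:
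$$z=x-\frac{F(x)}{2L},\qquad \lambda=\frac{\langle F(z),x-z\rangle}{\|F(z)\|^2},\qquad x\leftarrow P_\Omega[x-\lambda F(z)]. \tag{2.5}$$

**Step 4:** Return $\hat x=P_\Omega[x]$.

## 3 Convergence analysis

We analyze both algorithms under the following conditions.

**Assumption 3.1**

(A1) $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

(A2) $F$ has a zero $x^*\in\Omega$ with $\|x^*\|\le R$.

(A3) $F$ is $c$-strongly monotone.

In this section $r=\operatorname{dist}(x^*,K)$, so that $r\le R$. For $K=V\cap B(0,R)$ this agrees with Sect. 1, because the projection of $x^*$ onto $V$ lies in $B(0,R)$. We also put
$$\delta_k=\langle u_k,x_k-x^*\rangle,\qquad Z_k=\int_0^\tau\!\!\int_{\mathbb R^n}f_k(w,t)\,dw\,dt .$$

**Lemma 3.2** *Suppose (A1) and (A2) hold and $F(x)\ne0$. Let $z=x-F(x)/(2L)$ and $g=F(z)$. Then $g\ne0$, and $\delta=\langle g,x-x^*\rangle/\|g\|$ satisfies*
$$0<\|g\|\le3L\delta,\qquad \langle g,z-x^*\rangle\le\tfrac34L\delta^2. \tag{3.1}$$
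*If (A3) also holds, the update (2.5) multiplies $\|x-x^*\|^2$ by at most $1-1/(6\kappa)$.*

*Proof* By (A1), $\|g-F(x)\|\le\frac12\|F(x)\|$. Thus $0<\|g\|\le\frac32\|F(x)\|$, and expanding the square gives
$$2\langle g,F(x)\rangle\ge\|g\|^2+\tfrac34\|F(x)\|^2\ge\tfrac43\|g\|^2 .$$
Hence $\langle g,x-z\rangle\ge\|g\|^2/(3L)$. By monotonicity,
$$0\le\langle g,z-x^*\rangle\le\delta\|g\|-\frac{\|g\|^2}{3L}\le\tfrac34L\delta^2,$$
which proves (3.1).

In (2.5) we have $\lambda\ge1/(3L)$. Also $\|z-x^*\|\ge\frac12\|x-x^*\|$, since $\|F(x)\|\le L\|x-x^*\|$. Under (A3) it follows that
$$\|x-\lambda g-x^*\|^2=\|x-x^*\|^2-\lambda^2\|g\|^2-2\lambda\langle g,z-x^*\rangle\le\Big(1-\frac1{6\kappa}\Big)\|x-x^*\|^2 .$$
The projection does not increase this distance. □

The next lemma shows that each cut removes a fixed share of the mass, whatever the spread of the density.

**Lemma 3.3** *Every iteration of MDCM satisfies $Z_{k+1}\le e^{-0.043}Z_k$.*

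*Proof* Let $(w,t)$ have density $f_k/Z_k$, and put $X=\langle u_k,tx_k-w\rangle$ and $Y=(4-X)_+$. Step 1 gives $\mathbb EX=0$, so $\mathbb EY\ge4$.

For $y\ge0$ let $G(y)=\mathbb P(Y>y)=\mathbb P(X<4-y)$. This function is log-concave by (P1), and $G(0)\ge1/e$ by (P2). Log-concavity gives $G(0)G(y+y')\le G(y)G(y')$. Integrating over $y,y'\ge0$, we obtain
$$\tfrac12\mathbb EY^2\le e\,(\mathbb EY)^2 .$$
With $\nu=1/(20\,\mathbb EY)\le1/80$, it follows that
$$\frac{Z_{k+1}}{Z_k}=\mathbb Ee^{-Y/80}\le\mathbb Ee^{-\nu Y}\le1-\nu\,\mathbb EY+\tfrac12\nu^2\,\mathbb EY^2\le1-\frac1{20}+\frac e{400}\le e^{-0.043}.\qquad\square$$

**Lemma 3.4** *Suppose (A1) and (A2) hold and MDCM completes $N$ iterations. Then, for $0\le t\le\tau$,*
$$\int_{\mathbb R^n} f_N(w,t)\,dw\ge\exp\Big(-\frac{t^2r^2}2-\frac N{200}-\frac1{80}\sum_{k<N}(4-t\delta_k)_+\Big). \tag{3.2}$$

*Proof* Let $y=P_K[x^*]$, so that $\operatorname{dist}(w,tK)\le\|w-ty\|$. Substitute $w=tx^*+\zeta$. The integral is then at least
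$$\mathbb E\exp\Big(-\frac{t^2r^2}2-t\langle\zeta,x^*-y\rangle-\frac1{80}\sum_{k<N}\big(4-t\delta_k+\langle u_k,\zeta\rangle\big)_+\Big),$$
where $\zeta$ is a standard Gaussian vector. Now apply Jensen's inequality, together with $(a+b)_+\le a_++b_+$ and $\mathbb E\langle u_k,\zeta\rangle_+=(2\pi)^{-1/2}<0.4$. □

**Theorem 3.5** *Suppose (A1) and (A2) hold, and let*
$$N\ge125\ln\big(3(1+\tau R)W(\tau K)\big),\qquad \Delta=\max\Big\{\frac8\tau,\frac{80r}{\sqrt N}\Big\}. \tag{3.3}$$
*Then either MDCM stops at a zero of $F$, or more than $N/2$ indices $k$ satisfy*
$$\|F(z_k)\|\le3L\Delta,\qquad\langle F(z_k),z_k-x^*\rangle\le\tfrac34L\Delta^2. \tag{3.4}$$

*Proof* Suppose that all $N$ iterations are completed. By Lemma 3.2, it suffices to show that $\delta_k\le\Delta$ for more than $N/2$ indices. Assume that this fails.

Put $t_*=8/\Delta$, so that $t_*\le\tau$ and $t_*^2r^2\le N/100$. Let $t\in[t_*/2,t_*]$. The indices with $\delta_k>\Delta$ contribute nothing to the sum in (3.2). At most $N/2$ indices remain, and each contributes at most $4$ because $\delta_k>0$. The right side of (3.2) is therefore at least $e^{-0.035N}$.

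Since $0\in K$, we have $tK\subseteq\tau K$ for $0\le t\le\tau$, and so $Z_0\le\tau W(\tau K)$. Integrating over $[t_*/2,t_*]$ and using Lemma 3.3, we get
$$\frac{t_*}2e^{-0.035N}\le Z_N\le\tau W(\tau K)e^{-0.043N}.$$
Condition (3.3) implies $N\ge100$, so
$$\tau/t_*=\max\{1,10\tau r/\sqrt N\}\le1+\tau R.$$
Thus $e^{N/125}\le2(1+\tau R)W(\tau K)$, which contradicts (3.3). □

**Theorem 3.6** *Suppose (A1)–(A3) hold, and let $K\ni0$ be compact and convex. Then HMDCM returns $\hat x\in\Omega$ with $\|\hat x-x^*\|\le\max\{\theta\operatorname{dist}(x^*,K),\varepsilon\}$ after*
$$O\Big(\kappa\ln(1+\theta^{-2})+\ln(2+\kappa R/\varepsilon)+\ln W\big(24\sqrt\kappa\,K/\varepsilon\big)\Big) \tag{3.5}$$
*evaluations. In particular, for every $p\ge1$,*
$$Q=O\big(\kappa\ln(1+\theta^{-2})+p\ln(2+\kappa R/\varepsilon)\big). \tag{3.6}$$

*Proof* We may assume that no exact zero is met. By (3.4) and (A3), more than half of the points $z_k$ lie within $\rho=\sqrt\kappa\,\Delta$ of $x^*$. Each such point has $\rho_k\le2\rho$, so the point $z_j$ chosen in Step 5 has $\rho_j\le2\rho$. Two majorities of the indices must intersect. Therefore
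$$\|z_j-x^*\|\le3\sqrt\kappa\,\Delta\le\max\big\{\varepsilon,\max\{1,\theta\}\,r\big\}.$$
This settles the case $\theta\ge1$. If $\theta<1$, Lemma 3.2 shows that Step 3 of HMDCM multiplies the error by at most $\theta$.

Each iteration uses two evaluations. The bound (3.5) follows because
$$\max\{1,\theta\}^{-2}+(\ln(1/\theta))_+=O(\ln(1+\theta^{-2})).$$
For (3.6), take $K=V\cap B(0,R)$ and use (2.1). □

**Remark 3.7** We note two special cases under (A1)–(A3).

(a) For any two directions, $O(\kappa+\ln(2+R/\varepsilon))$ evaluations match the best point of the plane containing the arc (1.3), up to the tolerance $\varepsilon$. The ratio $\sqrt\kappa$ needs only $O(\ln(2+\kappa R/\varepsilon))$ evaluations.

(b) Let $K$ be the convex hull of zero and $m\ge1$ directions of length at most $R$, and let $\varepsilon\le R$. By (2.2), $\ln W(\tau K)\le\tau R\sqrt{2\ln(m+1)}$. The cost is then $O\big(\kappa\ln(1+\theta^{-2})+\sqrt{\kappa\ln(m+1)}\,R/\varepsilon\big)$.

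## 4 Worst-case problems and an application

In place of numerical experiments, the first part of this section constructs problems that are hard for every deterministic method. The second part applies MDCM to deflation.

### 4.1 Worst-case problems

Let $\Omega=\mathbb R^n$, $\kappa>1$ and $q=(\kappa-1)/(\kappa+1)$. If $T$ is $q$-Lipschitz, then $F=\frac{L+c}2(I-T)$ is $c$-strongly monotone and $L$-Lipschitz, and its zero is the fixed point of $T$. We may therefore let the method query $T$. We may also rescale $R$ and $\varepsilon$ by a common factor, and add unused queries to a method.

The first construction modifies the standard shift example for fixed-point problems (see Park and Ryu 2022), so that it hides a component of the solution inside $V$.

**Theorem 4.1** *If $p\ge1$ and $\varepsilon\le R\min\{1,\theta\}/3$, then*
$$Q\ge\frac{\kappa-1}4\ln\Big(1+\frac1{4\theta^2}\Big).$$

*Proof* Let $N=Q$. Since $\varepsilon<R$, we have $N\ge1$. Take $n=p+2N$ and a unit vector $d\in V$. Put $a=q^N/(2\sqrt{1-q})$, and let $\chi$ be the projection of $\mathbb R$ onto $[-a,a]$.

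When the $k$th query $x_k$ arrives, choose a unit vector $v_k$ orthogonal to $V$, to $x_1,\dots,x_k$ and to $v_1,\dots,v_{k-1}$. Answer according to the $q$-Lipschitz map
$$T(x)=v_1+q\sum_{j=1}^{N-1}\langle x,v_j\rangle v_{j+1}+q\,\chi(\langle x,d\rangle)\,d .$$
This is possible because $T(x_k)$ involves only $v_1,\dots,v_k$.

Let $w=\sum_{j=1}^Nq^{j-1}v_j$ and $y^\pm=w\pm ad$. Every query $x$ is orthogonal to $v_N$, and hence
$$\sum_{j=1}^N\langle T(x)-w,v_j\rangle^2=q^2\sum_{j=1}^N\langle x-w,v_j\rangle^2-q^{2N}.$$
For real $s$ we have $|q\chi(s)\mp a|\le q|\chi(s)\mp a|+(1-q)a$ and $|\chi(s)\mp a|\le\min\{2a,|s\mp a|\}$. Thus
$$(q\chi(s)\mp a)^2\le q^2(s\mp a)^2+4(1-q)a^2=q^2(s\mp a)^2+q^{2N}.$$
Adding the two relations gives $\|T(x)-y^\pm\|\le q\|x-y^\pm\|$ at every query. By (P3), the answers are consistent with a $q$-Lipschitz map fixing $y^+$ and with another fixing $y^-$. For one of these maps, the output has error at least $a$.

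In both cases $r^2=(1-q^{2N})/(1-q^2)$. The numbers $a$ and $r$ do not depend on the queries, so we may assume that $R^2=a^2+r^2$. If $a>\theta r$, then $a>R\theta/\sqrt{1+\theta^2}>\varepsilon$, and (1.4) fails. Therefore
$$\theta^2\ge\frac{a^2}{r^2}\ge\frac1{4(q^{-2N}-1)} .$$
The claim follows from $\ln(1/q)\le2/(\kappa-1)$. □

For the second term we use the cube bisection of Nemirovsky and Yudin (1983), which produces a maximum of affine functions. The next lemma turns such a maximum into a nonexpansive map without smoothing it.

**Lemma 4.2** *Let $h_1,\dots,h_m$ be affine functions whose gradients are the rows of a matrix $A$ with $\|A\|\le1$. Put $M_0=0$, $M_i=\max\{M_{i-1},h_i\}$, $b_i=M_i-M_{i-1}$ and $S(x)=x-A^Tb(x)$. Then*
$$\|S(x)-S(y)\|^2\le\|x-y\|^2-\big(M_m(x)-M_m(y)\big)^2 .$$

*Proof* Let $\beta=b(x)-b(y)$ and $\sigma=A(x-y)$. We have $b_i=(h_i-\sum_{l<i}b_l)_+$, and $(s_+-s'_+)(s-s')\ge(s_+-s'_+)^2$ for real $s,s'$. Hence $\beta_i(\sigma_i-\sum_{l<i}\beta_l)\ge\beta_i^2$. Summing over $i$ gives
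$$2\langle\beta,\sigma\rangle\ge\|\beta\|^2+\Big(\sum_i\beta_i\Big)^2 .$$
Insert this into $\|S(x)-S(y)\|^2=\|x-y\|^2-2\langle\beta,\sigma\rangle+\|A^T\beta\|^2$, and note that $\sum_i\beta_i=M_m(x)-M_m(y)$. □

For the rest of this subsection, let
$$2\le p\le\kappa/1024,\qquad J=\Big\lfloor\log_{64}\frac{\kappa}{16p}\Big\rfloor\ge1,\qquad N_0=(p-1)J .$$

**Lemma 4.3** *Any $N_0$ successive queries $x_k\in\mathbb R^p$ can be given immediate answers $a_k$ with the following property. There are points $y^\pm\in B(0,1)$ with $\|y^+-y^-\|=\sqrt2$ such that, for all $k$ and $l$,*
$$\|a_k-a_l\|\le q\|x_k-x_l\|,\qquad\|a_k-y^\pm\|\le q\|x_k-y^\pm\|-2/\kappa. \tag{4.1}$$

*Proof* We prove the statement with all lengths multiplied by $\Lambda=\sqrt{2p}$. Let
$$C=[-1,1]^{p-1}\times[-\sqrt p,\sqrt p\,]\subseteq B(0,\Lambda).$$
Divide the queries into rounds $j=0,\dots,J-1$ of $p-1$ queries each. Put $s_j=4^{-j}$ and $\lambda_j=2^{-j-1}$. Round $j$ starts with a cube $C_j=y^j+[-s_j,s_j]^{p-1}$, where $y^0=0$.

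For a query $x_k$ in round $j$, let $v=P_C[x_k]$. Among the coordinates $i\le p-1$ not yet used in this round, choose one maximizing $|v_i-y_i^j|$. Set $y_i^{j+1}=y_i^j-\frac34s_j$ if $v_i\ge y_i^j$, and $y_i^{j+1}=y_i^j+\frac34s_j$ otherwise. The resulting cubes are nested. Append the two affine functions
$$x\mapsto\lambda_j\big(\pm(x_i-y_i^{j+1})-s_j/4\big)$$
to a list that is initially empty. Answer $a_k=qS(v)$, where $S$ is built from the current list as in Lemma 4.2. The matrix $A^TA$ is diagonal with entries at most $2\sum_j\lambda_j^2<1$, so that lemma applies.

We first check that later functions do not change this answer. Let $M$ be the maximum of the current list at $v$. Then
$$M\ge\lambda_j\big(|v_i-y_i^j|+s_j/2\big)\ge\lambda_js_j/2\ge2\cdot8^{-J}. \tag{4.2}$$
By the choice of $i$, the later functions of round $j$ are at most $M$ at $v$. Consequently $(v_1,\dots,v_{p-1})$ is within $\ell_\infty$-distance $M/\lambda_j$ of $C_{j+1}$. That cube has side $s_j/2\le M/\lambda_j$, so the distance to each later cube is at most $2M/\lambda_j$. Every function of a later round $l$ is therefore at most $2M\lambda_l/\lambda_j\le M$ at $v$.

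All later increments $b_i$ thus vanish at $v$, and $a_k=qS(P_C[x_k])$ for the final map $S$. This proves the first inequality in (4.1).

Now let $y=y^\pm=(y^J,\pm\sqrt p\,)$. These two points lie in $C$ and are $\sqrt2\Lambda$ apart. Every function in the list is negative at $y$, so $S(y)=y$. By (4.2) and the definition of $J$, we have $M^2\ge32\Lambda^2/\kappa$. Since $\|v-y\|\le2\Lambda$, Lemma 4.2 gives
$$\|S(v)-y\|\le\|v-y\|-\frac{M^2}{4\Lambda}\le\|x_k-y\|-\frac{8\Lambda}\kappa .$$
Finally, $q\ge1/2$ and $1-q\le2/\kappa$, so
$$\|a_k-y\|\le q\|S(v)-y\|+(1-q)\Lambda\le q\|x_k-y\|-2\Lambda/\kappa.\qquad\square$$

**Theorem 4.4** *If $2\le p\le\kappa/1024$ and $\varepsilon\le R/3$, then for every $\theta>0$,*
$$Q\ge\frac{(p-1)J}{2\ln(5\kappa)}\ln\frac{\kappa R}\varepsilon .$$

*Proof* Take $n=p$, so that $r=0$, and normalize $R=2$. Put $\eta=1/(5\kappa)$. We claim that, for any method making $\ell N_0$ queries, there are two $q$-Lipschitz maps that give identical answers and whose fixed points lie in $B(0,2)$ at distance $\sqrt2\,\eta^{\ell-1}$ from each other.

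For $\ell=1$ this follows from Lemma 4.3 and (P3). For $\ell>1$, answer the first $N_0$ queries by Lemma 4.3 and put $y=y^+$. By (4.1) and (P3), there is a $q$-Lipschitz map $T_0$ with $T_0(x_k)=a_k$ that equals $y$ throughout $B(y,2/\kappa)$. By (4.1), these queries lie outside that ball.

Given any $q$-Lipschitz map $U$ with fixed point $x_U\in B(0,2)$, define
$$\widetilde U(x)=\begin{cases}U(x),&\|x\|\le2,\\ U\big((4-\|x\|)\,x/\|x\|\big),&2\le\|x\|\le4,\\ \frac15(9-\|x\|)_+\,U(0),&\|x\|\ge4.\end{cases}$$
This map is continuous. In the middle region, the argument of $U$ has derivative of norm at most one. In the outer region, $\|U(0)\|/5\le2(1+q)/5\le q$. Splitting a segment where it crosses the two spheres shows that $\widetilde U$ is $q$-Lipschitz.

Now set
$$T_U(x)=T_0(x)+\eta\,\widetilde U\big((x-y)/\eta\big).$$
The first term is constant on $B(y,2/\kappa)$. The second vanishes outside this ball, since $9\eta<2/\kappa$. Hence $T_U$ is $q$-Lipschitz, agrees with the first $N_0$ answers, and fixes the point $y+\eta x_U\in B(0,2)$.

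A value of $T_U$ is determined by one value of $U$. The remaining queries therefore form a method that queries $U$ at most $(\ell-1)N_0$ times. Applying the induction hypothesis to this method proves the claim.

Choose
$$\ell=1+\Big\lfloor\frac{\ln(R/(3\varepsilon))}{\ln(5\kappa)}\Big\rfloor\ge\frac{\ln(\kappa R/\varepsilon)}{2\ln(5\kappa)},$$
where we used $1+\lfloor s\rfloor\ge(1+s)/2$ for $s\ge0$. Then $2\varepsilon\le\frac43\eta^{\ell-1}<\sqrt2\,\eta^{\ell-1}$. No output is within $\varepsilon$ of both fixed points, so $Q>\ell N_0$. □

**Corollary 4.5** *There are absolute constants $C_1,C_2>0$ such that, whenever $2\le p\le\kappa/1024$ and $\varepsilon\le R\min\{1,\theta\}/3$,*
$$C_1\Big[\kappa\ln(1+\theta^{-2})+\frac{\ln(\kappa/p)}{\ln\kappa}\,p\ln\frac{\kappa R}\varepsilon\Big]\le Q\le C_2\Big[\kappa\ln(1+\theta^{-2})+p\ln\frac{\kappa R}\varepsilon\Big].$$
*If also $p\le\kappa^{0.99}$, the two sides differ by at most an absolute factor.*

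*Proof* The upper bound is (3.6). For the lower bound, average the bounds of Theorems 4.1 and 4.4. Then use $\ln(1+s/4)\ge\frac14\ln(1+s)$ for $s\ge0$, together with $J\ge0.3\log_{64}(\kappa/p)$. □

### 4.2 Application to deflation

For linear systems, deflation removes the effect of a known troublesome subspace (Nicolaides 1987). We now obtain a nonlinear counterpart. Let $\Pi$ be the orthogonal projector onto $V^\perp$.

**Theorem 4.6** *Suppose (A1)–(A3) hold and $\dim V=p\ge1$. Suppose also that, for known constants $c\le c_1\le L_1\le L$,*
$$\langle F(x)-F(y),x-y\rangle\ge c_1\|\Pi(x-y)\|^2\quad\text{for all }x,y,$$
$$\|\Pi(F(x)-F(y))\|\le L_1\|x-y\|\quad\text{whenever }x-y\in V^\perp .$$
*Put $\kappa_1=L_1/c_1$. Then a point of $\Omega$ within $\varepsilon$ of $x^*$ can be found with*
$$O\big((\kappa_1+p\ln(2\kappa))\ln(2+\kappa R/\varepsilon)\big)$$
*evaluations.*

*Proof* Define a norm by $|x|^2=\|\Pi x\|^2+(c/c_1)\|x-\Pi x\|^2$. Then $|x|\le\|x\|\le\sqrt\kappa\,|x|$. Averaging the two monotonicity inequalities gives
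$$\langle F(x),x-x^*\rangle\ge\tfrac12c_1|x-x^*|^2. \tag{4.3}$$
It suffices to show that a known bound $|y-x^*|\le\rho$ can be halved with $O(\kappa_1+p\ln(2\kappa))$ evaluations.

Let $D=\Pi+(L_1/L)(I-\Pi)$ and $\widetilde F(x)=DF(y+Dx)$. This mapping is monotone. It is $L_1$-Lipschitz along $V$ and $2L_1$-Lipschitz along $V^\perp$, hence $3L_1$-Lipschitz. Its zero $D^{-1}(x^*-y)$ lies within $\rho$ of $V$ and has norm at most $(L/L_1)\sqrt{c_1/c}\,\rho\le\kappa\rho$.

Apply MDCM to $\widetilde F$, without constraints, with $K=V\cap B(0,\kappa\rho)$ and $\tau=144\sqrt{\kappa_1}/\rho$. Take the least integer $N\ge1440^2\kappa_1$ that satisfies (3.3) with $\kappa\rho$ in place of $R$. By (2.1), $N=O(\kappa_1+p\ln(2\kappa))$. Moreover, $\Delta\le\rho/(18\sqrt{\kappa_1})$.

Unless the zero is found, Theorem 3.5 and (4.3) show that more than half of the points $z_k'=y+Dz_k$ satisfy
$$|z_k'-x^*|\le3\sqrt{\kappa_1}\,\Delta\le\rho/6 .$$
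Step 5, applied to the points $z_k'$ in the norm $|\cdot|$, then gives a point within $\rho/2$ of $x^*$ in that norm. Start from $y=0$ and $\rho=R$, repeat until $\sqrt\kappa\,\rho\le\varepsilon$, and project onto $\Omega$. □

Up to logarithms, the cost is $\kappa_1+p$. Nesting an iteration on $V^\perp$ inside a cutting-plane method on $V$ leads instead to the product $\kappa_1p$.

## 5 Conclusion

For Lipschitz, strongly monotone equations, the safeguard that motivates double direction methods can be obtained at an additive cost. Coming within a factor $\theta$ of the best combination of $p$ directions, up to a tolerance $\varepsilon$, takes $O(\kappa\ln(1+\theta^{-2})+p\ln(2+\kappa R/\varepsilon))$ evaluations. Corollary 4.5 shows that this order is optimal for deterministic methods under its restrictions on $p$ and $\varepsilon$. This includes two directions whenever $\kappa\ge2048$.

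These results concern evaluations of $F$ only. The constants are large, $F$ is evaluated outside $\Omega$, and no claim is made about running time. It remains open whether the centroids can be replaced by an inexpensive update with the same bound. The complexity for randomized methods, and its exact order when $p$ is close to $\kappa$, are also not settled here.
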